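\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{A short proof of the diffusion limit for Markov chains with
log-linear interaction on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
We give a short pathwise proof of a theorem of Puhalskii and Shcherbakov on
birth-and-death chains with log-linear interaction on a fixed finite graph.
The components take values in $\{0,\ldots,N_n\}$, where $N_n/\sqrt n\to\infty$,
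and the parameters of the rates are divided by $n$. If time is accelerated by
$n$, space is divided by $\sqrt n$, and the rescaled deterministic initial
states converge, then the chains converge in distribution to interacting
Ornstein--Uhlenbeck processes reflected at zero. We couple the chains with the
limit by the invariance principle for a Poisson process, and conclude by one
deterministic estimate at an exit time. The argument needs no martingales,
tightness estimates or bounds on boundary occupation times. The original
assumption $N_n/n\to0$ is not used.
}
\end{abstract}

\section{Introduction}
\label{intro}

The subject of this note is a continuous time Markov chain (CTMC) made of
birth-and-death processes, one at each vertex of a finite graph. Deaths occur
at unit rate. The logarithm of the birth rate at a vertex is a linear function
of the values at that vertex and at its neighbours, and births are suppressed
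at a level $N$. Puhalskii and Shcherbakov \cite[Theorem~3.1]{PS} divided the
coefficients of the linear function by $n$ and took $N=N_n$ with
$\sqrt n\ll N_n\ll n$. They proved that, under diffusion scaling and for
convergent deterministic initial states, the chain converges to a system of
reflected Ornstein--Uhlenbeck (OU) processes.

Our purpose is to prove their theorem more simply. We construct the chains and
the diffusion on one probability space and show that, for large $n$, the
rescaled chain cannot leave a thin tube around the path of the diffusion during
a given bounded time interval. The only limit theorem needed is the invariance
principle for a single Poisson process. The upper restriction $N_n\ll n$ plays
no part in the argument.

\section{The model}
\label{model}

Fix a finite undirected graph $G=(V,E)$ without loops and two real numbers
$\alpha$ and $\beta$. Write $\A$ for the adjacency matrix of $G$,
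$\mathbf I$ for the identity matrix and $\be_v$, $v\in V$, for the coordinate
vectors of $\R^V$. We use the norm $|\bx|=\max_v|x_v|$ and put
\[
\bC=\alpha\mathbf I+\beta\A,\qquad L=|\alpha|+|\beta|\max_{v\in V}\deg(v),
\]
so that $|\bC\bx|\le L|\bx|$.

For positive integers $n$ and $N_n$, let $Q^n=(Q^n_v,\,v\in V)$ be the CTMC on
$\{0,1,\ldots,N_n\}^V$ with the transitions
\begin{equation}
\label{rates}
\begin{aligned}
\bx&\to\bx+\be_v &&\text{at rate}\quad
\lambda^n_v(\bx)=e^{(\bC\bx)_v/n}\,\mathbf 1_{\{x_v<N_n\}},\\
\bx&\to\bx-\be_v &&\text{at rate}\quad \mathbf 1_{\{x_v>0\}}.
\end{aligned}
\end{equation}
As in \cite{PS}, one may think of $Q^n_v$ as the length of a queue at $v$, with
births as arrivals and deaths as departures. The process of interest is
\[
X^n(t)=Q^n(nt)/\sqrt n,\qquad t\ge0.
\]

The version of the chain with no upper bound on the components was studied in
\cite{SV,JSV}. A diffusion limit without reflection for a related model appears
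in \cite{SY}. Reflected diffusion limits for queues with state-dependent rates
have a long history, see \cite{Yamada,MP95,MP98,WG,LP}.

The only proof for the present model that we know of is the one in \cite{PS}.
It decomposes $X^n$ into a drift, a martingale and two boundary terms. It then
bounds $X^n$ in probability, proves tightness of the drift and of the
martingale, shows that the time spent on either boundary is negligible, applies
the martingale central limit theorem and identifies the limit points. The proof
of the general theorem of Lee and Puhalskii \cite{LP}, for infinite buffers and
rates of at most linear growth, uses time changes in place of martingales. It
still passes through a priori bounds, a fluid limit, an idle time estimate and
tightness. The recent theorem of Thieu and Melnik \cite{TM} on interacting
reflected OU limits takes the convergence of the noise and the approximation of
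the drift as hypotheses, and also argues by tightness.

Two choices let us dispense with these steps. First, the Poisson process that
triggers departures keeps running when the queue is empty. The lower boundary
then enters only through the reflection map, and idle time never has to be
estimated. Second, we follow $X^n$ only while it is close to the limit $X$.
During that time it is bounded because $X$ is. Consequently the upper boundary
is out of reach, the exponential in \eqref{rates} can be linearised, and the
arrival clock runs at almost unit speed.

Neither device is new. Servers that run while idle were used by Borovkov and by
Iglehart and Whitt, see \cite{IW}. The pathwise comparison of time-changed
Poisson processes with Brownian motions is due to Kurtz \cite{Kurtz}, see also
\cite[Chapter~11]{EK}. It was applied to state-dependent queues by Mandelbaum
and Pats \cite{MP95}, whose work is the closest to ours in method, and in
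\cite{MMR}. Working up to the exit from a tube is customary for fluid limits,
see Darling and Norris \cite{DN}. Our contribution is to combine these devices
so that one estimate gives both the bound on $X^n$ and its convergence.

Section~\ref{main} defines the limit and states the theorem, and
Section~\ref{proof} contains the whole proof. Section~\ref{countable} deduces
the same limit for the chain with no upper bound.

\section{Skorohod reflection and the main result}
\label{main}

Let $\D(\R_+,\R^V)$ be the space of right-continuous paths with left limits,
with the Skorohod topology, and write $\|\psi\|_t=\sup_{s\le t}|\psi(s)|$.
Locally uniform convergence implies convergence in this topology, and the two
are equivalent when the limit is continuous \cite[Proposition~VI.1.17]{JS}.

For a real path $\psi$ with $\psi(0)\ge0$, the reflection of $\psi$ at zero is
\begin{equation}
\label{Gamma}
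\Gamma(\psi)(t)=\psi(t)-\min\Big(0,\ \inf_{s\le t}\psi(s)\Big).
\end{equation}
We apply $\Gamma$ to vector paths one coordinate at a time. It is immediate
from \eqref{Gamma} that $\Gamma$ commutes with rescaling of time and space by
positive constants, and that
\begin{equation}
\label{Lip}
\|\Gamma(\psi)-\Gamma(\psi')\|_t\le2\|\psi-\psi'\|_t,\qquad t\ge0.
\end{equation}
If $\psi$ is integer valued with jumps $\pm1$, then the minimum in
\eqref{Gamma} changes exactly when $\psi$ steps down while $\Gamma(\psi)$ is at
zero. So $\Gamma(\psi)$ makes the same steps as $\psi$, except that it ignores
downward steps from zero.

Let $B=(B_v,\,v\in V)$ be a standard Brownian motion in $\R^V$ and let
$X(0)\in\R_+^V$. The limit process is the continuous solution $X$ of
\begin{equation}
\label{X}
X=\Gamma(Y),\qquad Y(t)=X(0)+\int_0^t\bC X(s)\,ds+\sqrt2\,B(t).
\end{equation}
This is the process of \cite[(3.2)--(3.3)]{PS}. In differential form,
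\[
dX_v(t)=\big(\alpha X_v(t)+\beta(\A X(t))_v\big)\,dt+\sqrt2\,dB_v(t)+d\phi_v(t),
\]
where $\phi_v=X_v-Y_v$ is nondecreasing and grows only when $X_v=0$.

Equation \eqref{X} has exactly one solution for each continuous path of $B$.
Indeed, write it as $X=F(X)$. By \eqref{Lip},
$\|F(x)-F(y)\|_t\le2L\int_0^t\|x-y\|_s\,ds$, so the $k$th iterate of $F$ has
Lipschitz constant at most $(2Lt)^k/k!$ on $[0,t]$. Hence the Picard iterates
converge to a unique fixed point. This fixed point is a measurable,
non-anticipating function of $B$, so the law of $X$ is determined by $X(0)$.

\begin{theorem}
\label{thm}
Let $N_n/\sqrt n\to\infty$, and let the initial states be deterministic with
$X^n(0)\to X(0)\in\R_+^V$. Then the processes $X^n$ and $X$ can be realised on
one probability space so that, almost surely,
\[
\lim_{n\to\infty}\|X^n-X\|_T=0\qquad\text{for all }T>0.
\]
In particular, $X^n$ converges to $X$ in distribution in $\D(\R_+,\R^V)$.
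\end{theorem}

The last assertion is \cite[Theorem~3.1]{PS}, where it is assumed in addition
that $N_n/n\to0$.

\section{The proof of Theorem~\ref{thm}}
\label{proof}

We quote two classical facts.
\begin{itemize}
\item If $\Pi$ is a unit rate Poisson process, then
$((\Pi(nt)-nt)/\sqrt n,\,t\ge0)$ converges in distribution in $\D(\R_+,\R)$ to
a standard Brownian motion (the invariance principle, see, e.g.,
\cite[Theorem~4.2]{PTW}).
\item If random elements of a separable metric space converge in distribution,
then they and their limit have copies on one probability space that converge
almost surely (Skorohod's representation theorem, \cite[Theorem~3.1.8]{EK}).
\end{itemize}
Apply the second fact to the first, and take independent copies of the
resulting coupling, indexed by $(v,i)\in V\times\{1,2\}$. This gives
independent standard Brownian motions $B_{v,i}$ and, for each $n$, independent
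unit rate Poisson processes $\Pi^n_{v,i}$ such that, almost surely,
\begin{equation}
\label{coupling}
B^n_{v,i}(t):=\frac{\Pi^n_{v,i}(nt)-nt}{\sqrt n}\to B_{v,i}(t)
\quad\text{uniformly on bounded intervals.}
\end{equation}
Define $X$ and $Y$ by \eqref{X} with the standard Brownian motions
$B_v=(B_{v,1}-B_{v,2})/\sqrt2$.

\begin{lemma}
\label{rep}
The chain $Q^n$ can be constructed from the processes $\Pi^n_{v,i}$ so that
$X^n=\Gamma(Y^n)$, where
\begin{align}
\label{Yn}
Y^n_v(t)&=X^n_v(0)+\sqrt n\,\big(\theta^n_v(t)-t\big)
+B^n_{v,1}\big(\theta^n_v(t)\big)-B^n_{v,2}(t),\\
\label{theta}
\theta^n_v(t)&=\int_0^te^{(\bC X^n(s))_v/\sqrt n}\,
\mathbf 1_{\{X^n_v(s)<N_n/\sqrt n\}}\,ds.
\end{align}
\end{lemma}

\begin{proof}
Use the Poisson processes as clocks that ring at their jumps. While the state
is $\bx$, run $\Pi^n_{v,1}$ at speed $\lambda^n_v(\bx)$ and $\Pi^n_{v,2}$ at
speed $1$. A ring of the former raises $Q^n_v$ by one. A ring of the latter
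lowers $Q^n_v$ by one, and is ignored if $Q^n_v=0$. For fixed $n$ the speeds
are bounded, so this defines $Q^n$ for all times.

By lack of memory, after each ring the distances of the clocks from their next
jumps are independent standard exponential variables, independent of the past.
Thus the clocks ring one at a time, at rates equal to their speeds, and $Q^n$
is a CTMC with the rates \eqref{rates}.

By the description of $\Gamma$ on paths with unit jumps, $Q^n_v$ is the
reflection of
\[
t\mapsto Q^n_v(0)+\Pi^n_{v,1}\Big(\int_0^t\lambda^n_v(Q^n(s))\,ds\Big)
-\Pi^n_{v,2}(t).
\]
At time $nt$ the integral equals $n\theta^n_v(t)$. Dividing by $\sqrt n$ and
substituting $\Pi^n_{v,i}(nu)=nu+\sqrt n\,B^n_{v,i}(u)$ gives \eqref{Yn}.
\end{proof}

The rest of the proof is deterministic. Fix an outcome for which
\eqref{coupling} holds and Lemma~\ref{rep} holds for all $n$. Fix also $T>0$
and $\delta>0$, and let
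\[
\sigma_n=\inf\big\{t\ge0:\ |X^n(t)-X(t)|\ge\delta e^{2Lt}\big\},
\qquad \tau_n=\min(\sigma_n,T),
\]
where $\inf\emptyset=\infty$. We show that $\sigma_n>T$ for all large $n$.

For $s<\tau_n$ we have $|X^n(s)|\le K:=\|X\|_T+\delta e^{2LT}$, and $K$ does
not depend on $n$. Take $n$ so large that $N_n/\sqrt n>K$ and $\sqrt n\ge LK$.
Then for $s<\tau_n$ the indicator in \eqref{theta} equals $1$, and the exponent
is at most $LK/\sqrt n\le1$ in absolute value. Since $|e^z-1-z|\le z^2$ for
$|z|\le1$,
\begin{equation}
\label{drift}
\sup_{t\le\tau_n}\Big|\sqrt n\,\big(\theta^n_v(t)-t\big)
-\int_0^t(\bC X^n(s))_v\,ds\Big|\le\frac{TL^2K^2}{\sqrt n}.
\end{equation}
The integral here is at most $TLK$ in absolute value, so
$\sup_{t\le\tau_n}|\theta^n_v(t)-t|\to0$. By \eqref{coupling} on $[0,T+1]$ and
the uniform continuity of $B_{v,1}$ on that interval,
\begin{equation}
\label{noise}
\sup_{t\le\tau_n}\big|B^n_{v,1}\big(\theta^n_v(t)\big)-B^n_{v,2}(t)
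-\sqrt2\,B_v(t)\big|\to0.
\end{equation}
Now subtract $Y$ from $Y^n$, and use \eqref{Lip}, \eqref{drift}, \eqref{noise}
and $X^n(0)\to X(0)$. As $n\to\infty$,
\begin{align*}
|X^n(\tau_n)-X(\tau_n)|&\le2\|Y^n-Y\|_{\tau_n}
\le2L\int_0^{\tau_n}|X^n(s)-X(s)|\,ds+o(1)\\
&\le2L\int_0^{\tau_n}\delta e^{2Ls}\,ds+o(1)
=\delta e^{2L\tau_n}-\delta+o(1).
\end{align*}
For large $n$ this is strictly less than $\delta e^{2L\tau_n}$. But if
$\sigma_n\le T$, then $\tau_n=\sigma_n$, and right-continuity gives
$|X^n(\tau_n)-X(\tau_n)|\ge\delta e^{2L\tau_n}$. Hence, for all large $n$, we
have $\sigma_n>T$ and so $\|X^n-X\|_T\le\delta e^{2LT}$. As $\delta$ and $T$
were arbitrary, Theorem~\ref{thm} follows. \qed

\section{The countable CTMC and its diffusion limit}
\label{countable}

Let $\bar Q^n$ be the CTMC on $\Z_+^V$ with the rates \eqref{rates} and
$N_n=\infty$. For some values of $\alpha$ and $\beta$ this chain explodes, see
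\cite{JSV}, so we consider it up to its explosion time $\zeta_n\le\infty$.
Explosion turns out to be invisible on the diffusion time scale.

\begin{corollary}
Let the initial states be deterministic with
$\bar Q^n(0)/\sqrt n\to X(0)\in\R_+^V$. Then the chains $\bar Q^n$ and the
process $X$ can be realised on one probability space so that, almost surely,
$\zeta_n/n\to\infty$ and $\bar Q^n(nt)/\sqrt n\to X(t)$ uniformly on bounded
intervals.
\end{corollary}

\begin{proof}
Take $N_n=n+|\bar Q^n(0)|$ and $Q^n(0)=\bar Q^n(0)$, and drive both chains by
the clocks of Lemma~\ref{rep}. The chains coincide until a component of $Q^n$
reaches $N_n$. By Theorem~\ref{thm}, almost surely, for each $T$ and all large
$n$ we have $\|X^n\|_T\le\|X\|_T+1<N_n/\sqrt n$. For such $n$ the chains
coincide on $[0,nT]$, and $\zeta_n>nT$.
\end{proof}

\begin{remark}
It is stated in \cite[Remark~5.2]{PS} that the same limit holds when the birth
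rate is $e^{\alpha x_v/n}\mathbf 1_{\{x_v<N_n\}}$ and the death rate is
$e^{-\beta(\A\bx)_v/n}\mathbf 1_{\{x_v>0\}}$. Under the hypotheses of
Theorem~\ref{thm}, our proof covers this chain too. Run $\Pi^n_{v,1}$ at the
new birth rate and $\Pi^n_{v,2}$ at speed $e^{-\beta(\A\bx)_v/n}$, whether or
not the queue is empty. With $\theta^n_{v,1}$ and $\theta^n_{v,2}$ denoting the
rescaled readings of the two clocks, \eqref{Yn} becomes
\[
Y^n_v=X^n_v(0)+\sqrt n\,\big(\theta^n_{v,1}-\theta^n_{v,2}\big)
+B^n_{v,1}\circ\theta^n_{v,1}-B^n_{v,2}\circ\theta^n_{v,2}.
\]
The bound \eqref{drift} holds for $\theta^n_{v,1}$ with the integrand
$\alpha X^n_v$, and for $\theta^n_{v,2}$ with the integrand
$-\beta(\A X^n)_v$. The difference of these integrands is $(\bC X^n)_v$, and
the rest of the argument is unchanged.
\end{remark}

\end{document}
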